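# Recovering the Law of Almost Every Random Curve via Two Noisy Points per Curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether the closeness of a new curve to a population of random curves can be measured, temporal dependence included, when each training curve is seen at only two random times and with noise. We show that it can for almost every Hölder random curve, in the sense of prevalence, with a latent variable of finite or infinite dimension. The two-time marginals of such a curve determine its law among all continuous processes. From $m$ pairs of noisy points, a minimum distance estimator recovers this law at the resolution of $m^c$ completely observed curves, for some $c>0$. For infinite-dimensional families such as deformed Hölder balls, this is the minimax rate of complete observation. We also give a closed-form estimator of the joint likelihood of a new curve at any number of times.

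*Keywords:* density estimation, sparse functional data, identifiability, prevalence

## 1. Introduction

In many applications of Functional Data Analysis, a large number of curves is available but each one is recorded at a few random times. Motivated by the assessment of aircraft trajectories, Rommel et al. (2021) asked how likely a new curve is, given such a sample. Their Mean Marginal Likelihood averages the rescaled one-time densities along the curve, and they estimate these densities consistently with a fixed number of points per curve. As they point out, the criterion ignores temporal dependence. We study whether this dependence can be learned under the same design.

Two points per curve are enough to estimate a covariance function (Yao et al., 2005). Inference on the full distribution usually rests on a Gaussian or Gauss–Markov model (Aue et al., 2026), or starts from complete or reconstructed curves (Delaigle and Hall, 2010; Chen and Müller, 2012). Some restriction is necessary: for every $n$, there are processes other than Brownian motion with the same $n$-time marginals (Föllmer et al., 2000).

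The closest positive results concern mixtures, each curve playing the role of a component. Three conditionally independent measurements identify latent structures under rank or completeness conditions (Hu and Schennach, 2008; Allman et al., 2009). For finite mixtures, Vandermeulen and Scott (2019) showed that groups of four observations give uniqueness among all finite mixtures if the components are linearly independent, and that pairs suffice if they are jointly irreducible. Ritchie et al. (2020) built a consistent estimator for the latter case. These results on pairs do not cover a continuum of curves.

**Core Contribution.** In section 2 we prove that almost every random curve in a large nonparametric class is determined by its two-time marginals (theorem 1). We also show that replacing complete curves by two noisy points costs at most a power of the sample size (theorem 2). Section 3 gives a joint likelihood computable in polynomial time (theorem 3). Section 4 shows that the rate is minimax optimal in infinite dimension, that one time does not suffice, and that "almost every" cannot be removed. The proofs are in the appendices.

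## 2. Two-Time Marginal Estimator

### 2.1. Almost Every Random Curve

Let $\mathbb T=[0,1]$, $s\ge1$ and $s_0=\lceil s\rceil-1$. For $z:\mathbb T\to\mathbb R$, the norm $\|z\|_{C^s}$ is the maximum of $\|z\|_\infty,\dots,\|z^{(s_0)}\|_\infty$ and of the $(s-s_0)$-Hölder constant of $z^{(s_0)}$. We write $\|z\|_{\rm Lip}$ for this norm with $s=1$, and $\|z\|_2$ for the norm of $L^2(\mathbb T)$.

Let $(\Xi,\rho)$ be a compact metric space. We denote by $\mathcal B$ the Banach space of maps $F:\Xi\to C^s$ such that
$$\|F\|_{\mathcal B}=\sup_\xi\|F(\xi)\|_{C^s}+\sup_{\xi\ne\xi'}\frac{\|F(\xi)-F(\xi')\|_2}{\rho(\xi,\xi')}<\infty .$$
Our random curve is $Z=F(\xi)$, where $\xi$ has an arbitrary law $\pi$ on $\Xi$. Both $F$ and $\pi$ are unknown, and the target is the law $\mu$ of $Z$.

**Definition 1** (Hunt et al., 1992). A property holds for *almost every* $F\in\mathcal B$ if it holds on a Borel set $\mathcal S$ for which there is a compactly supported random element $G$ of $\mathcal B$ with $\mathbb P(F_0+G\in\mathcal S)=1$ for all $F_0\in\mathcal B$.

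Such sets are called prevalent. They are dense, and in a finite-dimensional space they are the sets of full Lebesgue measure. This is the notion used in the embedding theorems of Sauer et al. (1991).

We measure errors with the 1-Wasserstein distance $\mathcal W$ associated with $\|\cdot\|_2$. A bound on $\mathcal W$ controls the law of the distance $\|Z-y\|_2$ simultaneously for all new curves $y$, and likewise the law of every Lipschitz score.

### 2.2. Empirical Version

For $1\le r\le m$ and $i=1,2$, we observe a time $T_i^r$ and a value
$$X_i^r=Z^r(T_i^r)+e_i^r ,$$
where the $Z^r$ are independent copies of $Z$ and the noise has unknown variance $v\ge0$. Put $Z_0=1$, $Z_1=Z$, $Z_2=Z^2+v$ and
$$\Gamma^{\mu,v}_{pp'}(t,t')=\mathbb E\,[Z_p(t)Z_{p'}(t')],\qquad p,p'\in\{0,1,2\}.$$
These surfaces depend on $\mu$ only through its two-time marginals. Under assumption 2 below, they are the regression functions of $(X^r_1)^p(X^r_2)^{p'}$ on $(T_1^r,T_2^r)$.

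Partition $\mathbb T^2$ into squares of side $1/q_m$, where $q_m=\lceil m^{1/6}\rceil$. On each square, let $\hat\Gamma_{pp'}$ be the average of these products over the curves whose pair of times falls in it, or $0$ if there is none. Given a bound $B$, we choose $(\hat\mu,\hat v)$ to minimize
$$\|\Gamma^{\nu,v'}-\hat\Gamma\|_\infty=\max_{p,p'}\sup_{t,t'}|\Gamma^{\nu,v'}_{pp'}-\hat\Gamma_{pp'}|(t,t')$$
up to $1/m$, over $v'\ge0$ and all laws $\nu$ on $\{\|z\|_{\rm Lip}\le B\}$. Selecting from a fixed dense sequence of surfaces makes this choice measurable. The estimator requires no knowledge of $F$, $\Xi$, $s$, the design or the noise.

### 2.3. Identifiability and Consistency

Let $\mathcal N(\delta)$ be the least number of closed balls of radius $\delta$ covering $\Xi$. Let $\varepsilon_N$ be the least radius for which $N$ balls suffice.

**Assumption 1.** There are $A>0$ and $0<\gamma<1/s$ such that $\log\mathcal N(\delta)\le A\delta^{-\gamma}$ for $0<\delta\le1$.

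**Assumption 2.** Curves, times and noises are mutually independent. The times are i.i.d. with a density bounded away from zero. The noises are i.i.d. and centered, with a finite fourth moment.

Assumption 1 holds for every finite-dimensional cube. It also holds for a ball of $C^{s'}$, $s'>s$, with the $L^2$ distance, for which $\log\mathcal N(\delta)\asymp\delta^{-1/s'}$ (Kolmogorov and Tikhomirov, 1959). In that case $\pi$ is any law on the ball, and $F$ is a deformation of its curves.

Fix an integer $k\ge4$ with $\gamma(sk+2)\le k-3$, and put
$$\kappa=\lceil 2ks+2\rceil,\qquad \beta=21\kappa^2,\qquad c=\frac1{12\beta},\qquad r_m=\varepsilon_{\lfloor m^c\rfloor}+m^{-c}.$$
If $\Xi$ has finite box dimension, one can take $k=4$, so that $\beta$ and $c$ depend only on $s$.

**Theorem 1.** *Under assumption 1, the following holds for almost every $F\in\mathcal B$ and every $\pi$.*

*(i) If $Y$ is a continuous process such that $(Y(t),Y(t'))$ has the law of $(Z(t),Z(t'))$ for all $t,t'$, then $Y$ has law $\mu$.*

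*(ii) For every $B$ there is a constant $C$, independent of $\pi$, such that for all laws $\nu$ on $\{\|z\|_{\rm Lip}\le B\}$, all $v,v'\ge0$ and all integers $N\ge1$,*
$$\|\Gamma^{\nu,v'}-\Gamma^{\mu,v}\|_\infty\le N^{-\beta}\quad\Longrightarrow\quad\mathcal W(\nu,\mu)\le C(\varepsilon_N+1/N).$$

**Theorem 2.** *Under assumptions 1 and 2, for almost every $F\in\mathcal B$ and every $B\ge\|F\|_{\mathcal B}$, there is a constant $C$ such that for all $m$,*
$$\sup_\pi\ \mathbb E\,\mathcal W(\hat\mu,\mu)\le C\,r_m .$$
*In particular, the rate is $m^{-c/d}$ if $\Xi=[0,1]^d$, and $(\log m)^{-1/\gamma}$ if $\log\mathcal N(\delta)\asymp\delta^{-\gamma}$.*

**Remark 1.** The competing laws in theorem 1 need not be generic, nor be parametrized by $\Xi$. Genericity of $F$ is used only through a deterministic condition, given in definition 2 of appendix A.

The proof combines two facts. First, for almost every $F$, any continuous function $h(\xi)$ is approximated by $L(Z)$, where $L$ is a rapidly oscillating linear functional supported near any prescribed time $t$. Second, such a functional satisfies
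$$L(z^2)\approx 2z(t)L(z).$$
Hence the product $Z(t)h(\xi)$, which involves the whole curve, is approximated by a time integral of a function of one value of the curve. This is the form of the Mean Marginal Likelihood, and second moments of such integrals depend only on the two-time marginals. Squaring one measurement thus supplies the third measurement that is usually required.

The second fact is an elementary case of the paralinearization of Bony (1981). Random wavelet series were used to prove prevalence by Fraysse and Jaffard (2006). Transferring relations between two laws through second moments is in the spirit of Curto and Fialkow (1996).

## 3. A Computable Choice of Estimator: the Matrix Product Likelihood

Computing $\hat\mu$ requires an optimization over laws. We now estimate in closed form the likelihood of a new curve observed at times $t_1,\dots,t_n$. Since $(Z(t_1),\dots,Z(t_n))$ may have no density, the target is its joint density at resolution $\sigma\in(0,1]$:
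$$f(y)=\mathbb E\prod_{l=1}^nK_\sigma(y_l-Z(t_l))^2,\qquad K_\sigma(x)=(2\pi\sigma^2)^{-1/4}e^{-x^2/(4\sigma^2)} .$$
Here $K_\sigma^2$ is the Gaussian density of variance $\sigma^2$.

Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi^2=1$, orthogonal to all polynomials of degree at most $2s_0$. Given a power of two $Q$, split $\mathbb T$ into $J=Q^k$ equal *cells*, grouped into $Q$ *blocks* of $P=J/Q$ consecutive cells. Put $\psi_i(t)=\psi(Jt-i)$ for $0\le i<J$. For a block $I$, define the $\mathbb R^P$-valued maps
$$\phi_I=P^{-1/2}J^{s+1}(\psi_i)_{\text{cell }i\subset I},\qquad\Phi_I(z)=\int\phi_I(t)z(t)\,dt.\tag{1}$$

For the estimator, let $Q$ be the largest power of two with $Q^{\kappa+1}\le m^{1/6}$. Integrating over $(t,t')\in\mathbb T^2$, set
$$\hat b_I=\iint\phi_I(t)\hat\Gamma_{10},\qquad\hat C_{II'}=\iint\phi_I(t)\phi_{I'}(t')^\top\hat\Gamma_{11},\qquad\hat D_I=\frac12\iint\phi_I(t)\phi_I(t')^\top\hat\Gamma_{21}.$$
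Let $\hat H_I=((\operatorname{sym}\hat C_{II})_++Q^{-1})^{-1/2}$, where sym and $(\cdot)_+$ denote the symmetric and positive parts of a matrix. Write $[X]=X/\max(1,\|X\|_{\rm op})$. If $I_l$ is a block containing $t_l$, and $I_0=I_1$, define
$$\hat w=[\hat H_{I_1}\hat b_{I_1}],\qquad\hat\Lambda_l=[\hat H_{I_l}\hat C_{I_lI_{l-1}}\hat H_{I_{l-1}}],\qquad\hat M_l=\operatorname{sym}(\hat H_{I_l}\hat D_{I_l}\hat H_{I_l}).$$
The *Matrix Product Likelihood* is
$$\hat f(y)=\big|K_\sigma(y_n-\hat M_n)\hat\Lambda_n\cdots K_\sigma(y_1-\hat M_1)\hat\Lambda_1\hat w\big|^2,\tag{2}$$
where $K_\sigma$ acts on symmetric matrices through their eigenvalues. Its cost is polynomial in $m$ and $n$. Chains of estimated matrices come from spectral learning of hidden Markov models (Hsu et al., 2012), where triples of observations are used. The squared norm, which ensures positivity, follows Bailly (2011).

**Theorem 3.** *Under assumptions 1 and 2, for almost every $F\in\mathcal B$, there is a constant $C$ such that for all $\pi$, $m$, $n$, $\sigma\in(0,1]$ and $t_1,\dots,t_n$,*
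$$\mathbb E\int_{\mathbb R^n}|\hat f-f|\le C\,(n/\sigma)^2\,r_m^{2/3}.$$

For $\Xi=[0,1]^d$, the joint density is therefore learned from pairs even when $n$ and $1/\sigma$ grow as a small power of $m$.

**Remark 2.** The confidence level of Rommel et al. (2021) now has a joint version, $\mathrm{CL}(y)=\int\hat f\,\mathbf 1\{\hat f\le\hat f(y)\}$. The set $\{\mathrm{CL}\le\alpha\}$ has $\hat f$-mass at most $\alpha$. Rejecting on this set thus gives a test of level at most $\alpha+\int|\hat f-f|$ under $f$.

## 4. Comparison with Other Sampling Designs

Call $F$ an *embedding* if $\|F(\xi)-F(\xi')\|_2\ge c_F\,\rho(\xi,\xi')$ for some $c_F>0$. Embeddings form an open subset of $\mathcal B$, which is nonempty for the cubes and Hölder balls above. The following bounds use standard arguments; for (i), compare Singh and Póczos (2018).

**Proposition 1.**

*(i) Let $F$ be a known embedding. Every estimator $\tilde\mu$ based on $m$ complete noiseless curves satisfies $\sup_\pi\mathbb E\,\mathcal W(\tilde\mu,\mu)\ge c_F\,\varepsilon_{4m}/4$.*

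*(ii) Let $F$ be a known embedding of $[0,1]^d$. Suppose that each curve is observed at a fixed number $n$ of uniform times, with standard Gaussian noise. There is $c'>0$ such that, for large $m$, every estimator satisfies $\sup_\pi\mathbb E\,\mathcal W(\tilde\mu,\mu)\ge c'm^{-(n+1)/(sd)}$.*

*(iii) If two independent copies of $Z$ cross with positive probability, another law on Lipschitz curves has the same one-time marginals as $\mu$.*

*(iv) For every $n$, there are two laws on smooth curves with disjoint finite supports and the same $n$-time marginals.*

Noisy pairs can be simulated from complete curves, so (i) and theorem 2 give the following.

**Corollary 1.** *Suppose that $\log\mathcal N(\delta)\asymp\delta^{-\gamma}$ with $0<\gamma<1/s$, and that assumption 2 holds. For almost every embedding $F$, the minimax risk over $\pi$ has order $(\log m)^{-1/\gamma}$, both with complete curves and with two noisy points per curve.*

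By (ii), the exponent $c$ of theorem 2 cannot exceed $3/s$, so a power loss is unavoidable when $s>3$. By (iii), two is the least number of times for which theorem 1 holds. By (iv), an exceptional set remains for any fixed number of times.

## 5. Conclusions

For almost every random curve in our class, two noisy points per curve determine the whole law, at a polynomial cost in sample size. The likelihood of a new curve can then be estimated with its temporal dependence, without a Gaussian or Markov assumption.

The results have two limits. They rely on generic nonlinear structure at fine scales, and they do not apply to a continuum of curves lying in a finite-dimensional linear space. Also, the exponent $c$ is very small, and we make no claim about practical sample sizes. Its best value remains open.

## References

Allman, E. S., Matias, C., Rhodes, J. A., 2009. Identifiability of parameters in latent structure models with many observed variables. Annals of Statistics 37, 3099–3132.

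Aue, A., Hörmann, S., Ofner, M., 2026. Inference for sparsely sampled Gauss-Markov processes under outcome-dependent dropout. arXiv:2609.23617.

Bailly, R., 2011. Quadratic weighted automata: spectral algorithm and likelihood maximization. In: Asian Conference on Machine Learning.

Bony, J.-M., 1981. Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. Annales Scientifiques de l'ENS 14, 209–246.

Chen, D., Müller, H.-G., 2012. Nonlinear manifold representations for functional data. Annals of Statistics 40, 1–29.

Curto, R. E., Fialkow, L. A., 1996. Solution of the truncated complex moment problem for flat data. Memoirs of the AMS 119.

Delaigle, A., Hall, P., 2010. Defining probability density for a distribution of random functions. Annals of Statistics 38, 1171–1193.

Föllmer, H., Wu, C.-T., Yor, M., 2000. On weak Brownian motions of arbitrary order. Annales de l'IHP Probabilités et Statistiques 36, 447–487.

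Fraysse, A., Jaffard, S., 2006. How smooth is almost every function in a Sobolev space? Revista Matemática Iberoamericana 22, 663–682.

Hsu, D., Kakade, S. M., Zhang, T., 2012. A spectral algorithm for learning hidden Markov models. Journal of Computer and System Sciences 78, 1460–1480.

Hu, Y., Schennach, S. M., 2008. Instrumental variable treatment of nonclassical measurement error models. Econometrica 76, 195–216.

Hunt, B. R., Sauer, T., Yorke, J. A., 1992. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. Bulletin of the AMS 27, 217–238.

Kolmogorov, A. N., Tikhomirov, V. M., 1959. ε-entropy and ε-capacity of sets in function spaces. Uspekhi Matematicheskikh Nauk 14, 3–86.

Ritchie, A., Vandermeulen, R. A., Scott, C., 2020. Consistent estimation of identifiable nonparametric mixture models from grouped observations. arXiv:2006.07459.

Rommel, C., Bonnans, F., Gregorutti, B., Martinon, P., 2021. Quantifying the closeness to a set of random curves via the mean marginal likelihood. ESAIM: Probability and Statistics 25.

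Sauer, T., Yorke, J. A., Casdagli, M., 1991. Embedology. Journal of Statistical Physics 65, 579–616.

Singh, S., Póczos, B., 2018. Minimax distribution estimation in Wasserstein distance. arXiv:1802.08855.

Vandermeulen, R. A., Scott, C., 2019. An operator theoretic approach to nonparametric mixture models. Annals of Statistics 47, 2704–2733.

Yao, F., Müller, H.-G., Wang, J.-L., 2005. Functional data analysis for sparse longitudinal data. Journal of the American Statistical Association 100, 577–590.

# Appendices

We write $\|h\|=(\mathbb E|h|^2)^{1/2}$ for a random variable $h$, and $\delta_N=\varepsilon_N+1/N$. In appendices A to C, constants $C$ may depend on $F,B,\Xi,s,k,\psi$, the design and the noise. They never depend on $\pi,\nu,Q,N,m,n,\sigma$ or the times $t_l$.

## A. Almost every family is decodable

Let $Q$ be any power of two, with the notation of (1). Let $\Pi$ be the orthogonal projection of $L^2(\mathbb T)$ onto the functions that are polynomials of degree at most $s_0$ on each cell. Put
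$$R_I(z)=J^sQ^{1/2}\|z-\Pi z\|_{L^2(I)}.$$

**Lemma 1.** *For every block $I$:*

*(a) $|\Phi_I(z)|\le R_I(z)\le J^sQ^{1/2}\|z\|_2$, and $R_I(z)\le C\|z\|_{C^s}$.*

*(b) For $\theta\in\mathbb R^P$, the function $\theta\cdot\phi_I$ has integral zero and $L^1$ norm at most $J^s|\theta|$.*

*(c) For Lipschitz $z$ and $t$ in the closure of $I$,*
$$\big|\tfrac12\Phi_I(z^2)-z(t)\Phi_I(z)\big|\le\|\psi\|_\infty\|z\|_{\rm Lip}\,Q^{-1}R_I(z).$$

*Proof.* The components of $\phi_I$ are orthogonal, are supported in $I$, and have $L^2$ norm $J^sQ^{1/2}$. They are also orthogonal to the range of $\Pi$. Bessel's inequality and Taylor's formula on each cell give (a). The Cauchy–Schwarz inequality gives (b).

For (c), put $x=z-z(t)$. The vector on the left is $\frac12\Phi_I(x^2)$. On cell $i$, the function $\psi_i$ is orthogonal to $(\Pi x)^2$, and $x-\Pi x=z-\Pi z$. With $L^2$ norms taken on that cell,
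$$\frac12\Big|\int\psi_ix^2\Big|=\frac12\Big|\int\psi_i(x-\Pi x)(x+\Pi x)\Big|\le\|\psi\|_\infty\|z-\Pi z\|_{L^2}\|x\|_{L^2}.$$
The last factor is at most $J^{-1/2}Q^{-1}\|z\|_{\rm Lip}$. Multiply by $P^{-1/2}J^{s+1}$ and sum the squares over the cells of $I$. □

For each $N\ge1$, fix centers $\xi_1,\dots,\xi_N$ of a covering of $\Xi$ of radius $\varepsilon_N$. Define
$$\tilde u_a(\xi)=\min\{1,(2-\rho(\xi,\xi_a)/\delta_N)_+\},\qquad u_a=\tilde u_a\Big/\Big(\sum_{a'}\tilde u_{a'}^2\Big)^{1/2}.$$
Then $\sum_au_a^2=1$, and $u_a$ vanishes outside the ball of radius $2\delta_N$ around $\xi_a$.

Each $\tilde u_a$ is $N$-Lipschitz, the denominator is at least 1, and $x\mapsto x/|x|$ is 1-Lipschitz on $\{|x|\ge1\}$. Hence $u_a$ is $N^{3/2}$-Lipschitz. Let $\mathcal U_N$ be the family of the $2N$ functions $u_a$ and $u_a^2$.

**Definition 2.** $F$ is *decodable* if the following holds for all sufficiently large powers of two $Q$. For every block $I$, every $N\le Q^{1/20}$ and every $u\in\mathcal U_N$, there is $\theta\in\mathbb R^P$ with
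$$|\theta|\le Q^{1/4},\qquad\sup_{\xi\in\Xi}|\theta\cdot\Phi_I(F(\xi))-u(\xi)|\le Q^{-1/2}.\tag{3}$$

**Lemma 2.** *Under assumption 1, almost every $F\in\mathcal B$ is decodable.*

*Proof.* For fixed $Q,I,N,u$, the existence of $\theta$ satisfying (3) is a closed condition on $F$, because $\theta$ ranges over a compact ball. So the decodable maps form a Borel set.

Write $J_j$ and $\psi_{j,i}$ for $J$ and $\psi_i$ at scale $Q=2^j$. With independent uniform signs $g_{j,N,u,i}$, set
$$G(\xi)=\sum_{j\ge1}\sum_{N\ge1}\sum_{u\in\mathcal U_N}j^{-2}N^{-4}u(\xi)\,J_j^{-s}\sum_{i}g_{j,N,u,i}\,\psi_{j,i}.$$
For coefficients $g_i\in[-1,1]$, the derivative of order $p\le s_0+1$ of $J_j^{-s}\sum_ig_i\psi_{j,i}$ is bounded by $CJ_j^{p-s}$. The $C^s$ norm of this function is therefore at most $C$. So the term $(j,N,u)$ has $\mathcal B$-norm at most $Cj^{-2}N^{-5/2}$, and the series converges in $\mathcal B$ uniformly in the signs. Thus $G$ is a continuous function of the signs, and its law has compact support.

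Fix $F_0\in\mathcal B$ and let $F=F_0+G$. In the rest of this proof, constants depend on $F_0$ but not on the signs. Fix $Q=2^j$, a block $I$, $N\le Q^{1/20}$ and $u\in\mathcal U_N$. Let $g\in\{\pm1\}^P$ collect the signs $g_{j,N,u,i}$ of the cells of $I$. Let $F'$ be $F$ with the corresponding terms removed. Then $F'$ is independent of $g$, and $\|F'\|_{\mathcal B}\le C$.

Take $\theta=j^2N^4P^{-1/2}g$. For large $j$ we have $|\theta|=j^2N^4\le Q^{1/4}$. By (1),
$$\theta\cdot\Phi_I(F(\xi))=u(\xi)+|\theta|\,S(\xi),\qquad S(\xi)=P^{-1/2}g\cdot\Phi_I(F'(\xi)).$$
It suffices to obtain $\sup|S|\le Q^{-3/4}$.

By lemma 1(a), $|\Phi_I(F'(\xi))|\le C$. Hoeffding's inequality, applied conditionally on $F'$, gives
$$\mathbb P\big(|S(\xi)|>\tfrac12Q^{-3/4}\big)\le2\exp(-Q^{k-5/2}/C).$$
By lemma 1(a) again, $S$ is $CJ^sQ^{1/2}$-Lipschitz. Replacing $\Xi$ by a net of radius $J^{-s}Q^{-2}$ thus changes $\sup|S|$ by at most $CQ^{-3/2}$. By assumption 1 and the choice of $k$, this net can be chosen with at most $\exp(AQ^{k-3})$ points.

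There are at most $2Q^2$ triples $(I,N,u)$. For large $j$, the probability that (3) fails for one of them is therefore at most
$$4Q^2\exp\big(AQ^{k-3}-Q^{k-5/2}/C\big).$$
This is summable in $j$, and the Borel–Cantelli lemma concludes. □

In appendices B and C, $F$ is any decodable map.

## B. Identifiability and consistency proofs

Call a functional *additive* if it has the form
$$\mathcal A(z)=a_0+\int z\,da_1+\int z^2\,da_2,$$
where $a_1,a_2$ are finite signed measures on $\mathbb T$ and $a_2(\mathbb T)=0$. Its *size* is $|a_0|+|a_1|(\mathbb T)+|a_2|(\mathbb T)$.

**Lemma 3.** *Let $Y\sim\nu$, and suppose that $\|\Gamma^{\nu,v'}-\Gamma^{\mu,v}\|_\infty\le\zeta$. Then every additive functional satisfies*
$$\big|\,\|\mathcal A(Y)\|-\|\mathcal A(Z)\|\,\big|\le\sqrt\zeta\ \operatorname{size}(\mathcal A).$$

*Proof.* Regard $a_0$ as a point mass. Since $a_2(\mathbb T)=0$, we have $\|\mathcal A(Z)\|^2=\sum_{p,p'}\iint\Gamma^{\mu,v}_{pp'}\,da_p\,da_{p'}$ whatever the value of $v$. The same holds for $Y$. Conclude with $|x-x'|^2\le|x^2-x'^2|$ for $x,x'\ge0$. □

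*Proof of theorem 1.* We first prove (ii). Since $\mathcal W(\nu,\mu)$ is bounded and $\delta_N\ge1/N$, we may assume that $N$ exceeds a threshold depending on $F$. Let $Y\sim\nu$ and $\zeta=N^{-\beta}$.

We use two scales. Let $Q_1$ be the least power of two with $Q_1\ge N^{20}$, so that $Q_1\le N^{21}$. Put $Q=Q_1^\kappa$ and $J=Q^k$. Then (3) is available at both scales. Write $\eta_1=Q_1^{-1/2}$ and $\eta=Q^{-1/2}$.

Since $J^sQ\le Q^{\kappa/2}\le N^{\beta/2}$, we have
$$\sqrt\zeta\,J^s\le Q^{-1}.\tag{4}$$
In particular, the error in lemma 3 is at most $C\eta$ for functionals of size at most $CJ^sQ^{1/4}$. Blocks and cells below refer to the scale $Q$.

*Step 1: regularity of $Y$.* For each $t$, the functional $z\mapsto z(t)-\Pi z(t)$ is additive with size at most $C$. Apply lemma 3 and take the $L^2$ norm over $t\in I$. By (4) and lemma 1(a),
$$\|R_I(Y)\|\le\|R_I(Z)\|+CJ^s\sqrt\zeta\le C.\tag{5}$$

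*Step 2: multiplication by a value of the curve.* Let $L_{I,a}=\theta\cdot\Phi_I$ be given by (3) for $u_a$. By lemma 1(b), its size is at most $J^sQ^{1/4}$. Fix one block $I^*$ and put
$$U_a=u_a(\xi),\qquad V_a=L_{I^*,a}(Y).$$
Lemma 3, applied to $L_{I^*,a}$ and to $L_{I,a}-L_{I^*,a}$, gives
$$\big|\,\|V_a\|-\|U_a\|\,\big|\le C\eta,\qquad\|L_{I,a}(Y)-V_a\|\le C\eta\quad\text{for all }I.\tag{6}$$

For $t\in I$, define $\mathcal A_{t,a}(z)=\frac12L_{I,a}(z^2)$. This functional is additive, with size at most $J^sQ^{1/4}$. By lemma 1(c) and (5), it differs from $z(t)L_{I,a}(z)$ by at most $CQ^{-3/4}$ in the norm $\|\cdot\|$, both at $z=Z$ and at $z=Y$. With (3) and (6), this yields
$$\|\mathcal A_{t,a}(Z)-Z(t)U_a\|\le C\eta,\qquad\|\mathcal A_{t,a}(Y)-Y(t)V_a\|\le C\eta.\tag{7}$$

*Step 3: localization.* Let $x_a=F(\xi_a)$. Applying lemma 3 to $\mathcal A_{t,a}-x_a(t)L_{I^*,a}$ and using (7), we get
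$$\|(Y(t)-x_a(t))V_a\|\le\|(Z(t)-x_a(t))U_a\|+C\eta.$$
We have $\sum_aU_a^2=1$, and $\|Z-x_a\|_2\le C\delta_N$ whenever $U_a\ne0$. Minkowski's inequality in $(t,a)$ then gives
$$\Big(\mathbb E\sum_aV_a^2\|Y-x_a\|_2^2\Big)^{1/2}\le C\delta_N+C\sqrt N\,\eta\le C\delta_N.\tag{8}$$

*Step 4: the weights $V_a^2$ nearly sum to one.* Let $L'_a(z)=\int\chi_az$ be given by (3) for $u_a$ at the coarser scale $Q_1$, on any block of that scale. Then $|L'_a(Z)-U_a|\le\eta_1$, and
$$\sum_a\|\chi_a\|_{L^1}\le D:=NQ_1^{ks+1/4}.$$
Since $\kappa\ge2ks+2$, we have $D\eta\le N\eta_1$.

Consider the additive functional
$$\mathcal A=\sum_a\int\chi_a(t)\,\mathcal A_{t,a}\,dt-1,$$
whose size is at most $2DJ^sQ^{1/4}$. By (7),
$$\Big\|\mathcal A(Z)-\sum_aL'_a(Z)U_a+1\Big\|\le CD\eta,\qquad\Big\|\mathcal A(Y)-\sum_aL'_a(Y)V_a+1\Big\|\le CD\eta .$$
The first bound and $\sum_aU_a^2=1$ give $\|\mathcal A(Z)\|\le CN\eta_1$. Lemma 3, (4) and the second bound then give
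$$\Big\|\sum_aL'_a(Y)V_a-1\Big\|\le CN\eta_1.$$
Lemma 3 applied to $L'_a-L_{I^*,a}$ gives $\|L'_a(Y)-V_a\|\le C\eta_1$, and $\|V_a\|\le C$ by (6). By the Cauchy–Schwarz inequality,
$$\mathbb E\Big|\sum_aV_a^2-1\Big|\le CN\eta_1\le C\delta_N.\tag{9}$$

*Step 5: conclusion.* Let $h$ be 1-Lipschitz on $L^2(\mathbb T)$ with $h(0)=0$, so that $|h(Y)|\le B$ and $|h(x_a)|\le C$. By (8), (9) and the Cauchy–Schwarz inequality,
$$\Big|\mathbb Eh(Y)-\sum_ah(x_a)\,\mathbb EV_a^2\Big|\le B\,\mathbb E\Big|\sum_aV_a^2-1\Big|+\mathbb E\sum_aV_a^2\|Y-x_a\|_2\le C\delta_N.$$
The same bound holds with $(Z,U_a)$ in place of $(Y,V_a)$. Finally, (6) gives $\sum_a|\mathbb EV_a^2-\mathbb EU_a^2|\le CN\eta\le C\delta_N$. Hence $|\mathbb Eh(Y)-\mathbb Eh(Z)|\le C\delta_N$, and Kantorovich duality proves (ii).

For (i), the two-time marginals at rational times and continuity show that $\|Y\|_{\rm Lip}\le\|F\|_{\mathcal B}$ almost surely. The hypothesis of (ii) then holds for every $N$, with $v=v'=0$. Since $\delta_N\to0$, the two laws coincide. □

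**Lemma 4.** *Under assumption 2, $\hat\zeta=\|\hat\Gamma-\Gamma^{\mu,v}\|_\infty$ satisfies $\mathbb E\hat\zeta^2\le Cm^{-1/3}$.*

*Proof.* The surfaces $\Gamma^{\mu,v}_{pp'}$ are bounded and Lipschitz, uniformly in $\pi$. Condition on the times. On a square containing $n_\square\ge1$ pairs, the average has bias at most $C/q_m$ and variance at most $C/n_\square$. On an empty square, the error is at most $C$.

The count $n_\square$ is binomial with success probability at least $1/(Cq_m^2)$, so $\mathbb E(1+n_\square)^{-1}\le Cq_m^2/m$. Bounding the largest squared stochastic error by the sum over all squares gives
$$\mathbb E\hat\zeta^2\le C(q_m^{-2}+q_m^4/m)\le Cm^{-1/3}.\qquad\square$$

*Proof of theorem 2.* The pair $(\mu,v)$ is admissible in the minimization, so $\|\Gamma^{\hat\mu,\hat v}-\Gamma^{\mu,v}\|_\infty\le2\hat\zeta+1/m$. By lemma 4, this exceeds $m^{-1/12}$ with probability at most $Cm^{-1/12}$.

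On the complementary event, theorem 1(ii) applies with $N=\lfloor m^c\rfloor$, because $m^{-1/12}\le N^{-\beta}$. Since $\mathcal W(\hat\mu,\mu)\le2B$ always, the risk is at most $C(\delta_N+m^{-1/12})\le Cr_m$. □

## C. Consistency of the Matrix Product Likelihood

Let $Q$ be as in section 3, and put $\lambda=1/Q$ and $N=\lfloor m^c\rfloor$. We will see that $\int\hat f\le1$ for every $m$, so it suffices to treat large $m$. Since $c<1/(120(\kappa+1))$, we may assume that $N\le Q^{1/20}$ and that (3) holds. Until the last line of the proof the data are fixed, and $\|\cdot\|$ is the norm of the complex space $L^2(\pi)$.

Define $S_I:\mathbb C^P\to L^2(\pi)$ by $S_I\theta=\sum_i\theta_i\Phi_I(Z)_i$, and put
$$H_I=(S_I^*S_I+\lambda)^{-1/2},\qquad W_l=S_{I_l}H_{I_l}.$$
Each $W_l$ is a contraction. We identify $Z(t)$ with the operator of multiplication by $Z(t)$.

**Lemma 5.** *With $\varrho=Q^{-1/2}+Q^\kappa\hat\zeta$,*
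$$|\hat w-W_0^*1|+\|\hat\Lambda_l-W_l^*W_{l-1}\|_{\rm op}+\|\hat M_l-W_l^*Z(t_l)W_l\|_{\rm op}\le C\varrho.$$

*Proof.* Replacing $\hat\Gamma$ by $\Gamma^{\mu,v}$ in the definitions of $\hat b_I,\hat C_{II'},\hat D_I$ gives
$$b_I=S_I^*1,\qquad C_{II'}=S_I^*S_{I'},\qquad D_I=\tfrac12\mathbb E[\Phi_I(Z^2)\Phi_I(Z)^\top].$$
The variance $v$ disappears because $\int\phi_I=0$. By lemma 1, these quantities have norm at most $C$. By Bessel's inequality on $I$ or $I\times I'$, their estimates are within $J^{2s}\hat\zeta$ of them in Frobenius norm.

A Lipschitz function acts on symmetric matrices with the same Lipschitz constant for the Frobenius norm. Applying this to $x\mapsto(x_++\lambda)^{-1/2}$ gives $\|\hat H_I-H_I\|_{\rm op}\le\lambda^{-3/2}J^{2s}\hat\zeta$. Both $H_I$ and $\hat H_I$ have norm at most $\lambda^{-1/2}$. Hence the three products defining $\hat w,\hat\Lambda_l,\hat M_l$ are within
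$$C\lambda^{-2}J^{2s}\hat\zeta\le CQ^\kappa\hat\zeta$$
of $W_0^*1$, $W_l^*W_{l-1}$ and $H_{I_l}D_{I_l}H_{I_l}$ respectively.

For $I=I_l$, the vector $\Delta=\frac12\Phi_I(Z^2)-Z(t_l)\Phi_I(Z)$ satisfies $|\Delta|\le C/Q$ by lemma 1. For real unit vectors $x,x'$,
$$\big|x^\top(H_ID_IH_I-W_l^*Z(t_l)W_l)x'\big|=\big|\mathbb E[(H_Ix\cdot\Delta)\,W_lx']\big|\le C\lambda^{-1/2}Q^{-1}=CQ^{-1/2}.$$
Finally, the operation $[\cdot]$ at most doubles the distance to a contraction, and sym does not increase the distance to a symmetric matrix. □

**Lemma 6.** *For $\omega\in\mathbb R^n$, let $h=\exp(i\sum_j\omega_jZ(t_j))$ and $|\omega|_1=\sum_j|\omega_j|$. For every $l$,*
$$\|h-W_lW_l^*h\|\le C(1+|\omega|_1)\,\delta_N^{2/3}.$$

*Proof.* Write $S=S_{I_l}$. The operator $1-W_lW_l^*=\lambda(SS^*+\lambda)^{-1}$ is a contraction, and its product with $S$ has norm at most $\sqrt\lambda$. So for every $\theta$,
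$$\|h-W_lW_l^*h\|\le\|h-S\theta\|+\sqrt\lambda\,|\theta|.$$

A curve with $\|z\|_{\rm Lip}\le C$ satisfies $|z|\ge\frac12\|z\|_\infty$ on an interval of length $\|z\|_\infty/(2C)$. Hence $\|z\|_\infty\le C'\|z\|_2^{2/3}$. It follows that $|h(\xi)-h(\xi')|\le C|\omega|_1\rho(\xi,\xi')^{2/3}$, and therefore
$$\Big|h-\sum_ah(\xi_a)u_a^2\Big|\le C|\omega|_1\delta_N^{2/3}.$$

Take $\theta=\sum_ah(\xi_a)\theta_a$, where $\theta_a$ is given by (3) for $u_a^2$. The remaining terms are at most $NQ^{-1/2}+NQ^{-1/4}\le2N^{-4}\le2\delta_N^{2/3}$. □

*Proof of theorem 3.* Fix $\omega\in\mathbb R^n$ and define
$$w_0=\hat w,\quad w_l=e^{i\omega_l\hat M_l}\hat\Lambda_lw_{l-1},\qquad h_0=1,\quad h_l=e^{i\omega_lZ(t_l)}h_{l-1}.$$
Put $\Delta_l=|w_l-W_l^*h_l|$ and $E=\varrho+(1+|\omega|_1)\delta_N^{2/3}$. By lemma 5, $\Delta_0\le CE$. Since $\hat\Lambda_l$ is a contraction, lemmas 5 and 6 give
$$|\hat\Lambda_lw_{l-1}-W_l^*h_{l-1}|\le\Delta_{l-1}+CE.$$

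Consider the path $\tau\mapsto e^{i(\omega_l-\tau)\hat M_l}W_l^*(e^{i\tau Z(t_l)}h_{l-1})$, for $\tau$ between $0$ and $\omega_l$. Its speed is $|(W_l^*Z(t_l)-\hat M_lW_l^*)e^{i\tau Z(t_l)}h_{l-1}|$. We have
$$W_l^*Z(t_l)-\hat M_lW_l^*=W_l^*Z(t_l)(1-W_lW_l^*)+(W_l^*Z(t_l)W_l-\hat M_l)W_l^*,$$
so this speed is at most $CE$, by lemmas 5 and 6. Hence $\Delta_l\le\Delta_{l-1}+C(1+|\omega_l|)E$. Summing over $l$ and applying lemma 6 once more,
$$\|W_nw_n-h_n\|\le C(n+|\omega|_1)^2(\varrho+\delta_N^{2/3}).\tag{10}$$

Let $\hat a(y)$ be the vector inside the norm in (2), and let $a(y)=\prod_lK_\sigma(y_l-Z(t_l))\in L^2(\pi)$. Then $\hat f=|\hat a|^2$ and $f=\|a\|^2$. The Fourier transforms in $y$ of $\hat a$ and $a$ are $w_n$ and $h_n$, each multiplied by $\prod_l\mathcal F[K_\sigma](\omega_l)$, where $\mathcal F[K](\omega)=\int e^{i\omega x}K(x)\,dx$.

The function $|\mathcal F[K_\sigma]|^2/(2\pi)$ is the centered Gaussian density of variance $1/(4\sigma^2)$. Give the $\omega_l$ independently this law. Plancherel's theorem yields $\int\hat f=\mathbb E_\omega|w_n|^2\le1$ and, by (10),
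$$\Theta:=\Big(\int\|W_n\hat a(y)-a(y)\|^2dy\Big)^{1/2}=\big(\mathbb E_\omega\|W_nw_n-h_n\|^2\big)^{1/2}\le C(n/\sigma)^2(\varrho+\delta_N^{2/3}).$$

Put $\tilde f=\|W_n\hat a\|^2$, so that $\tilde f\le\hat f$. The Cauchy–Schwarz inequality gives $\int|\tilde f-f|\le2\Theta$. Consequently $\int(\hat f-\tilde f)\le1-\int\tilde f\le2\Theta$, and so $\int|\hat f-f|\le4\Theta$.

By lemma 4 and the choice of $Q$, we have $\mathbb E\varrho\le CQ^{-1/2}\le C\delta_N^{2/3}$. Taking the expectation over the data and using $\delta_N\le2r_m$ concludes. □

## D. Lower bounds

*Proof of proposition 1.* (i) We may assume that $\delta=c_F\varepsilon_{4m}>0$. A greedy choice gives $4m$ points of $\Xi$ whose images are $\delta$-separated in $L^2(\mathbb T)$. Group them into $2m$ pairs. Select one point of each pair, uniformly and independently, and let $\pi$ be uniform on the selected points. At least $m$ pairs are absent from the sample.

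Put $h_x(z)=(\delta/2-\|z-x\|_2)_+$. Let $h$ be the sum of $h_x-h_{x'}$ over the absent pairs, where $x$ is the selected curve and $x'$ is the other one. By separation, $h$ is 1-Lipschitz and $\int h\,d\mu\ge\delta/4$. Given the data, the selections in the absent pairs are still uniform, so $\mathbb E\int h\,d\tilde\mu=0$. The average risk is therefore at least $\delta/4$.

(ii) Split $\mathbb T$ into $J=\lceil(m\log m)^{1/s}\rceil$ equal cells. For $z=F(\xi)$, let $\tilde z$ be its piecewise Taylor polynomial of degree $s_0$. Then $\|z-\tilde z\|_\infty\le CJ^{-s}=o(1/m)$.

One observation of $z$ has density $(t,x)\mapsto\varphi(x-z(t))$, where $\varphi$ is the standard Gaussian density. Replace $z$ by $\tilde z$, and truncate the Hermite expansion
$$\varphi(x-\tilde z(t))=\varphi(x)\sum_{i\ge0}\tilde z(t)^i\,\mathrm{He}_i(x)/i!$$
at $D=\lceil\log m\rceil$. The total $L^1$ error is at most $CJ^{-s}+(\sum_{i>D}C^{2i}/i!)^{1/2}=o(1/m)$, uniformly in $\xi$.

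The approximants lie in a fixed linear space of dimension at most $CJD^2$. Taking products, the density of the $n$ observations of one curve is within $o(1/m)$ in $L^1$ of a fixed space of dimension $N\le C(JD^2)^n\le Cm^{(n+1)/s}$.

Choose $N+2$ points of $[0,1]^d$ at mutual distances at least $N^{-1/d}/C$. By Radon's theorem, two probability measures on disjoint subsets of these points give the same average approximant. The corresponding laws of the whole sample are at total variation distance $o(1)$. The corresponding laws of $Z$ are at $\mathcal W$-distance at least $c_FN^{-1/d}/C$. Le Cam's two-point bound concludes.

(iii) Let $Y(t)$ be the quantile of $Z(t)$ at a uniform random level, the same for all $t$. Then $Y$ has the one-time marginals of $Z$. Since $|Z(t)-Z(t')|\le\|F\|_{\mathcal B}|t-t'|$, the quantiles satisfy the same bound, so $Y$ is Lipschitz. Two copies of $Y$ never cross, so its law differs from $\mu$.

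(iv) Take $n+1$ nonzero smooth functions $z_0,\dots,z_n$ with disjoint supports. Consider $\sum_ig_iz_i$, where the signs $g_i$ are uniform conditionally on their product being $+1$, or conditionally on its being $-1$. The two laws have disjoint supports. The values at $n$ times involve at most $n$ signs, and these are independent and uniform under both laws. □
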